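# Aperiodic Introduction Timing of Technology Upgrades under Non-Discriminatory Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

A subscription provider whose technology keeps improving must decide when to release new versions and what to charge customers who dislike switching. Kash, Key and Zoumpoulis (2023) give conditions under which evenly spaced releases are eventually optimal, both when prices depend on upgrade history and when they are proportional to quality. We show that this conclusion does not extend to the case in between, where each version has one freely chosen price.

We work in their non-discriminatory model, in which releases are spaced so that a customer sees at most one after arriving. Suppose that the hazard rate of customer types is non-decreasing, and is not constant immediately above the Myerson price. Then, for every customer lifetime, switching cost and discount factor, there is a continuum of launch costs at which no optimal schedule ever settles into a repeating pattern of any length. If the hazard rate is constant there, periodic releases are optimal for small switching costs.

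For uniform types and large costs, we also give explicit ranges of the cost ratio in which every optimal policy infinitely often makes $n$ minor releases, to which no existing customer switches, followed by an early major release. Every $n\ge1$ occurs.

## 1 Introduction

Providers of software, devices and cloud services often release new versions on a fixed calendar. This seems natural in a steady market. If technology improves at a constant rate and customers arrive and leave at constant rates, then every launch appears to pose the same problem as the one before.

Kash, Key and Zoumpoulis (2023), henceforth KKZ, support this practice in a model with myopic customers and switching costs. When prices may depend on upgrade history, they prove that periodic introductions after a warm-up are optimal among schedules with non-increasing intervals. They note that this restriction is unnecessary when customers upgrade at most once. They then study a non-discriminatory setting in which a customer sees at most one introduction after arriving. There, they prove that periodic introductions are optimal if prices are proportional to quality.

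Periodicity thus holds for a rich class of prices and for a narrow one. Between them lies the provider who charges everyone the same price for a version but chooses that price freely. She can encourage upgrades only by giving the same discount to new customers, which links her decisions across all versions. KKZ give approximation guarantees for this problem and leave its optimal schedule undetermined.

Our main result is that the optimal schedule may never repeat (Section 5.1). This happens for every monotone hazard rate distribution whose hazard rate is not constant immediately above the Myerson price. Whatever the lifetime, switching cost and discount factor, there is a continuum of launch costs at which no schedule made of a finite warm-up and a finite cycle is optimal. The result already applies to uniform types and customers who stay for two periods, where the spacing requirement excludes no schedule.

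The reason is that a discount costs less after a stretch of high prices (Section 4). If two policies with different price levels were both optimal, the provider could follow the more expensive one for a while, then start the cheaper one, and beat both. We turn this observation into a proof that, in a stationary version of the problem, the optimal price level is a continuous function of the launch cost. Cyclic schedules account for only countably many price levels.

That argument does not display a schedule, so we complement it with explicit examples for uniform types (Section 5.2). When both costs are large and their ratio lies in a given range, the provider mixes minor and major releases, and the two kinds of interval differ by a constant factor. The failure of periodicity is therefore not just a matter of rounding launch dates.

## 2 Literature Review and Contribution

### 2.1 Timing of product generations

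**Operations management.** The closest work is KKZ, whose model we adopt. Their Theorem 2 and Proposition 1 are the periodicity results described above. They also observe that Myerson prices are optimal for exponential types, and discuss informally the incentive to raise an early price and shade later ones. Krankel et al. (2006) derive threshold launch policies under demand diffusion. Lobel et al. (2016) find that a firm that commits to a schedule generally alternates minor and major launches. Their consumers are forward-looking and their pattern has length two, whereas our customers are myopic and no finite length suffices.

**Upgrade pricing.** Fudenberg and Tirole (1998) and Kornish (2001) study how the ability to offer special prices to past buyers affects the sale of successive generations of a durable good.

### 2.2 Cyclic and aperiodic optimal policies

Besbes and Lobel (2015) prove that cyclic prices are optimal for a stationary flow of strategic customers, using dates at which the problem regenerates. Araman and Fayad (2020) point out that such dates need not exist when valuations change over time. We use an approximate form of regeneration.

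Aperiodic optima are known elsewhere. Boldrin and Montrucchio (1986) obtain chaotic optimal growth paths by tailoring the objective and discounting heavily. Bousch and Mairesse (2002) and Blondel et al. (2003) show that the fastest-growing product of two matrices need not be periodic. From those two papers we borrow the strategy of varying a parameter and showing that periodic solutions cannot cover its range. Our revenue formula is the standard one of Mussa and Rosen (1978) and Myerson (1981).

### 2.3 Our contribution

First, we compute the exact gain from splicing two non-discriminatory policies and use it to prove continuity of the optimal price level. Second, we identify exactly the monotone hazard rate distributions for which, at every switching cost, some launch cost rules out all eventually cyclic schedules. Third, for uniform types and large costs, we exhibit recurring patterns of every length. To our knowledge, no earlier work shows that optimal non-discriminatory schedules in this model can fail to be eventually periodic.

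## 3 A Model of Technology Upgrades without Price Discrimination

In each period $t=1,2,\ldots$, a unit mass of customers arrives and stays for $d\ge2$ periods. A policy $\pi$ consists of finitely or infinitely many introduction times $1\le s_1<s_2<\cdots$ and prices $x_1,x_2,\ldots\ge0$. Version $j$ stays on sale from period $s_j$ onward and gives type $\theta$ a per-period utility of $\theta s_j-x_j$. Opting out is version $0$, with $s_0=x_0=0$. Each introduction costs the provider $C>0$, and her discount factor is $\delta\in(0,1)$.

An arriving customer takes her best available version, with ties going to the newer one. For $j\ge2$, a holder of version $j-1$ switches to version $j$ at time $s_j$ if her utility for that period rises by at least the switching cost $c>0$. No other switches are possible. We keep the two assumptions that KKZ use in this setting.

**Assumption 1.** The intervals $z_j:=s_j-s_{j-1}$ satisfy $z_j\ge d-1$ for $j\ge2$.

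**Assumption 2.** The type distribution $F$ is supported on $[0,\zeta]$, where $\zeta\le\infty$. On $(0,\zeta)$ it has a positive differentiable density $f$ and a non-decreasing hazard rate $h:=f/\bar F$, where $\bar F:=1-F$.

Assumption 1 is vacuous when $d=2$. Set $\sigma_0:=0$ and, for $j\ge1$,

$$q_j:=\frac{x_j-x_{j-1}}{z_j},\qquad \theta_j:=q_j+\frac{c}{z_j},\qquad \sigma_j:=\max_{0\le i<j}\frac{x_j-x_i}{s_j-s_i}.$$

We refer to versions $0,\ldots,j$ as *menu $j$*. A new customer takes version $j$ from menu $j$ exactly when $\theta\ge\sigma_j$. A holder of version $j-1$ switches exactly when $\theta\ge\theta_j$.

Let $H_j$ be the expected price paid by a new customer facing menu $j$, and put

$$a:=\frac{1-\delta^d}{(1-\delta)^2},\qquad b:=\sum_{k=1}^{d-1}\frac{1-\delta^k}{1-\delta}.$$

Charge each customer her initial price for all $d$ periods, and add the price difference if she upgrades. Cohorts arriving in $[s_j,s_{j+1})$ then pay initial prices worth $a(\delta^{s_j}-\delta^{s_{j+1}})H_j$. By Assumption 1, the $d-1$ existing cohorts at time $s_j$ all chose from menu $j-1$. The provider's utility is therefore

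$$U(\pi)=\sum_{j\ge1}\delta^{s_j}\big[a(H_j-H_{j-1})-C\big]+b\sum_{j\ge2}\delta^{s_j}z_jq_j\,\bar F\big(\max\{\sigma_{j-1},\theta_j\}\big).\tag{1}$$

A policy is *optimal* if it maximizes $U$ over times and prices. It is *cyclic* with cycle length $n$ if $z_{j+n}=z_j$ for all $j$, and *eventually cyclic* if this holds for all large $j$. *Periodic* means cyclic with $n=1$. These terms place no restriction on prices.

## 4 Optimal Non-Discriminatory Pricing

This section relates the provider's problem to a stationary one and shows that the price level in the latter depends continuously on $C$. The appendices contain the proofs.

### 4.1 Preliminaries

Let $R(\theta):=\theta\bar F(\theta)$. Its maximizer $p^*$ is the Myerson price, and we write $R^*:=R(p^*)$. The derivative $R'(\theta)=\bar F(\theta)(1-\theta h(\theta))$ falls continuously and strictly from $1$ to $0$ on $[0,p^*]$, and is negative on $(p^*,\zeta)$. Hence

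$$\nu([\theta,p^*]):=R'(\theta)$$

defines a probability measure on $[0,p^*]$ with full support and no atoms.

Let $S_j(\theta):=\max_{0\le i\le j}(\theta s_i-x_i)$ be the surplus of type $\theta$ from menu $j$, and let $A_j(\theta)$ be the quality $s_i$ that she chooses. We have $S_j(0)=0$ and $S_j'=A_j$ almost everywhere, and she pays $\theta A_j-S_j$. Integrating gives $H_j=-\int_0^\zeta A_jR'\,d\theta$. Splitting this integral at $p^*$ gives

$$H_j=R^*s_j-L_j-\Phi_j,\qquad L_j:=\int S_j\,d\nu,\qquad \Phi_j:=\int_{p^*}^{\zeta}(s_j-A_j)\,|R'|\,d\theta.\tag{2}$$

Here $L_j\ge0$ is the loss from serving types below $p^*$, and $\Phi_j\ge0$ is the loss from higher types not taking the newest version.

We call an index $j\ge0$ *$r$-dominant* if $\sigma_j\le r$, and *dominant* if it is $p^*$-dominant. A dominant index has $\Phi_j=0$.

### 4.2 A stationary problem

Define

$$P_j:=z_j\,q_j^+\,\bar F\big(\max\{p^*,\sigma_{j-1},\theta_j\}\big),\qquad g_j:=a(H_j-H_{j-1})+bP_j.$$

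Let $\tilde U$ be (1) with its second sum replaced by $b\sum_{j\ge2}\delta^{s_j}P_j$. The *stationary problem* treats the first introduction like the others. It maximizes

$$W(\pi):=\sum_{j\ge1}\delta^{s_j}(g_j-C)$$

over the set $\Pi$ of policies that also satisfy $z_1\ge d-1$. We denote its value by $V$, and set $M:=(a+b)R^*$ and $K:=M\delta/(1-\delta)$.

**Lemma 1.** *The functions $U$, $\tilde U$ and $W$ attain their maxima, and $U$ and $\tilde U$ have the same maximizers. Every maximizer of $\tilde U$ or $W$ has the following properties.*

*(i) It has infinitely many introductions, and its intervals are at most a constant $Z$, which can be chosen uniformly for bounded $C$. If $j$ is dominant, then $z_{j+1}>(C-K)/M$.*

*(ii) For $j\ge1$ we have $0\le q_j\le\sigma_j<\zeta$, and $\theta_j\ge p^*$ whenever $\sigma_j<p^*$.*

*(iii) Infinitely many indices are dominant.*

### 4.3 Splicing policies

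Let $\alpha$ be a finite policy ending with $(s_j,x_j)$, and let $\pi\in\Pi$ have times and prices $(s'_n,x'_n)$. The *splice* $\alpha\circ\pi$ continues $\alpha$ with the introductions $(s_j+s'_n,\,x_j+x'_n)$. By Lemma 1(ii), a maximizer can be cut after any index into a *head* $\alpha$ and a *tail* $\tau$ with non-negative prices, so that it equals $\alpha\circ\tau$.

Let $S(\pi,t,\theta)$ be the surplus of a type $\theta$ who arrives in period $t$ under $\pi$. Let $D_\alpha(\theta):=S_j(\theta)-(\theta s_j-x_j)\ge0$ be the amount by which the last version of $\alpha$ falls short of her best option. For $r\le p^*$, define

$$G(\alpha,\pi):=a(1-\delta)\sum_{t\ge1}\delta^t\int\min\{D_\alpha(\theta),S(\pi,t,\theta)\}\,d\nu(\theta),$$

$$\Gamma(r,\pi):=a(1-\delta)\sum_{t\ge1}\delta^t\int_0^rS(\pi,t,\theta)\,d\nu(\theta).$$

**Lemma 2.** *Suppose that the last index $j$ of $\alpha$ is $r$-dominant for some $r\le p^*$. Then $0\le G(\alpha,\pi)\le\Gamma(r,\pi)$, and*

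$$J(\alpha\circ\pi)=J(\alpha)+\delta^{s_j}\big[W(\pi)+G(\alpha,\pi)\big]$$

*holds for $J=W$, and also for $J=\tilde U$ when $j\ge1$.*

Such a history can only help the provider. Run on its own, $\pi$ leaves surplus to low types. After an expensive history, its discounts must first make up the shortfall $D_\alpha$ before those types gain anything.

We measure the price level of a policy by its *entry threshold*

$$\rho(\pi):=\inf_{j\ge1}x_j/s_j,$$

which is the infimum of the types that ever subscribe. Every maximizer has $\rho\le p^*$ by Lemma 1(iii). The next lemma says that a maximizer keeps returning to states in which its history is almost worthless.

**Lemma 3.** *Let $\pi^*$ maximize $\tilde U$ or $W$.*

*(i) There are dominant indices $j_k\to\infty$ after which the tails of $\pi^*$ converge to a maximizer of $W$. That is, over any finite horizon their introduction times eventually agree with it and their prices converge.*

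*(ii) For every $\pi\in\Pi$, we have $W(\pi)+\Gamma(\rho(\pi^*),\pi)\le V$.*

Passing to a subsequence on which $j_k$ is constant modulo $n$ gives the following.

**Observation 1.** *If an optimal policy is eventually cyclic with cycle length $n$, then some maximizer of $W$ is cyclic with cycle length $n$.*

### 4.4 Continuity of the entry threshold

**Theorem 1.** *Under Assumptions 1 and 2, fix $F$, $d$, $c$ and $\delta$. For each $C>0$, all maximizers of $W$ have the same entry threshold $\rho^*(C)$. The function $\rho^*$ is continuous on $(0,\infty)$.*

Schedules are discrete objects, and we do not assume that revenue is concave in prices. The theorem says that the entry threshold nevertheless cannot jump.

## 5 Optimal Introduction Times

We first show that optimal schedules need not repeat. We then describe the patterns that arise for uniform types.

### 5.1 Failure of cyclic introductions

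**Theorem 2.** *Under Assumptions 1 and 2, suppose that*

$$h(\theta)>h(p^*)\quad\text{for all }\theta\in(p^*,\zeta).\tag{3}$$

*Fix any $d\ge2$, $c>0$ and $\delta\in(0,1)$. There is an unbounded set $\mathcal C$ of launch costs, with the cardinality of the continuum, such that for every $C\in\mathcal C$ optimal policies exist, all of them make infinitely many introductions at bounded intervals, and none of them is eventually cyclic.*

To see why, note that once the schedule is fixed, the best prices do not depend on $C$. A given schedule can therefore be optimal at only one value of $\rho^*$, and there are countably many cyclic schedules. Under (3), for large $C$ the provider offers discounts, but they vanish relative to quality as $C$ grows. So $\rho^*$ is not constant, and by Theorem 1 it takes a whole interval of values.

**Corollary 1.** *In the setting of Theorem 2, let $C\in\mathcal C$ and $n\ge1$. On an open interval of launch costs around $C$, no optimal policy is eventually cyclic with cycle length at most $n$.*

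Condition (3) holds for the uniform, beta and gamma distributions in the experiments of KKZ. If it fails, then $h$ is constant on an interval starting at $p^*$. The next result, which extends their observation about exponential types, shows that the conclusion of Theorem 2 then fails for small $c$.

**Proposition 1.** *Under Assumptions 1 and 2, suppose that $h$ is constant on $[p^*,p^*+c/(d-1)]\subset(0,\zeta)$. Then, for every $C$, some optimal policy has prices $x_j=p^*s_j$ and equal intervals after its first introduction.*

### 5.2 The uniform distribution

Theorem 1 rules out periodicity whenever the best periodic policies include two with different entry thresholds. This yields small examples.

**Example 1.** Let $F$ be uniform on $[0,1]$, with $d=2$, $\delta=1/2$, $c=1/4$ and $C=389/1024$. Then no optimal policy is eventually periodic.

For large costs we can say what the provider does instead. Call an introduction *major* if a positive mass of existing customers switches to it, and *minor* otherwise.

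**Theorem 3.** *Under Assumption 1, let $F$ be uniform on $[0,1]$. Fix $d$, $\delta$, an integer $n\ge1$, and a number $\kappa$ with*

$$1+\sqrt{\frac{a}{a+(n+1)b}}<\kappa<1+\sqrt{\frac{a}{a+nb}}.\tag{4}$$

*There is $\kappa'\in(1,\kappa)$ with the following property. For every $\varepsilon>0$, if $c$ is large enough and $4C/(ac)$ is close enough to $\kappa$, then every optimal policy contains infinitely many runs of $n+1$ consecutive introductions in which*

- *the first $n$ are minor and have $|z_j/c-\kappa|<\varepsilon$;*
- *the last is major and has $|z_j/c-\kappa'|<\varepsilon$.*

The minor releases raise the price at about the Myerson rate. Each one enlarges the base of quality over which a later discount can be spread. After $n$ of them, a discount that moves existing customers becomes worthwhile, and the extra revenue brings that launch forward.

Taking $\varepsilon<(\kappa-\kappa')/2$ shows that any eventual cycle has length at least $n+1$. As $n$ varies, the ranges (4) cover $\big(1,1+\sqrt{a/(a+b)}\big)$ apart from their endpoints.

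## 6 Discussion

The optimality of a fixed release calendar depends on how the provider sets prices. With upgrade discounts, she can treat new and existing customers separately. With linear prices, the price per unit of quality never changes. With one freely chosen price per version, past prices determine the cost of the next discount, and this can prevent the optimal schedule from ever repeating.

### 6.1 Discussion of assumptions and scope

Our results concern exact optimality. We do not show that periodic schedules lose a large share of profit, and our results are consistent with the approximation guarantees of KKZ. In particular, Theorem 3 holds $\delta$ fixed while intervals grow, so later releases are heavily discounted.

Theorem 2 does not exhibit a member of $\mathcal C$, and we do not know whether $\mathcal C$ can have positive measure. For $d>2$ we rely on Assumption 1, which makes all existing customers at a launch come from the same menu. We also use the fact that old versions stay on sale at their launch prices, since Lemma 2 rests on it.

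## A Proof of Lemma 1

Let $J$ be $\tilde U$ or $W$. The coefficient of $H_j$ in $J$ is $a(\delta^{s_j}-\delta^{s_{j+1}})>0$, where $\delta^{s_{j+1}}=0$ after a last introduction.

Each slope in the definition of $\sigma_j$ is $q_j$ or a weighted average of $q_j$ and a slope in the definition of $\sigma_{j-1}$. Hence

$$q_j\le\sigma_j\le\max\{\sigma_{j-1},q_j\}.\tag{5}$$

Also $P_j\le z_jR(\max\{p^*,\sigma_{j-1},\theta_j\})\le z_jR^*$. For $\gamma>0$ and $0<q+\gamma<\zeta$,

$$\frac{d}{dq}\big[q\bar F(q+\gamma)\big]=\bar F(q+\gamma)\big(1-q\,h(q+\gamma)\big).\tag{6}$$

Since $p^*h(p^*)=1$, the function $q\bar F(q+\gamma)$ is non-increasing for $q\ge p^*$.

We use two perturbations.

*Raising at $j$.* Suppose $j\ge1$ and $\sigma_j<p^*$. Add the same positive amount to all $x_n$ with $n\ge j$, keeping $\sigma_j\le p^*$. From any menu $n\ge j$, types $\theta\ge p^*$ choose among $j,\ldots,n$ both before and after, so their choices do not change. Thus every $\Phi_n$, every $\max\{p^*,\sigma_n\}$, and every $P_n$ with $n\ne j$ is unchanged. No $L_n$ increases, and $L_j$ strictly decreases.

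*Lowering after $j$.* Suppose $j$ is dominant and $x_n-x_j\ge p^*(s_n-s_j)$ for all $n>j$. Subtract a small $\epsilon>0$ from all $x_n$ with $n>j$.

- Types $\theta\ge p^*$ can only move from version $j$ to a later one. So no $\Phi_n$ increases, and no $P_n$ with $n\ge j+2$ decreases.
- Types below $p^*-\epsilon$ gain nothing, and others gain at most $\epsilon$. So each $L_n$ rises by at most $\epsilon\,\nu([p^*-\epsilon,p^*])=o(\epsilon)$, uniformly in $n$.
- If $p^*<q_{j+1}<\zeta$, then $P_{j+1}$ does not fall, by (6), and $\Phi_{j+1}=z_{j+1}\int_{p^*}^{q_{j+1}}|R'|$ falls at the rate $|R'(q_{j+1})|>0$. In this case $J$ strictly increases.

**Step 1: existence.** Temporarily allow infinite prices, setting $P_j=0$ if $x_{j-1}$ or $x_j$ is infinite. Encode a policy by recording, for each period, either "no introduction" or a price in $[0,\infty]$. The feasible set is compact in the product topology.

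For fixed times, $H_j=-\int A_jR'$ is continuous in prices by dominated convergence. So is $P_j$: if $x_{j-1}$ or $x_j$ tends to infinity, then so does $\max\{\sigma_{j-1},\theta_j\}$, and $R(\theta)\to0$ as $\theta\to\infty$ under Assumption 2. The term of $J$ dated $t$ is $O(t\delta^t)$ uniformly over policies. Hence $J$ is continuous, jointly in the policy and $C$, and attains its maximum. In Steps 2–5 we fix a maximizer.

**Step 2: prices are finite and $\sigma_j<\zeta$.** Suppose that $x_j=\infty$ or $\sigma_j\ge\zeta$. Then almost no type chooses version $j$ from any menu, and $P_j=P_{j+1}=0$, using (5). Deleting this version loses no revenue, preserves the spacing constraint and saves $C\delta^{s_j}$. This is a contradiction.

**Step 3: part (i).** Let $Y_j$ be the sum of the terms of $J$ with index above $j$, divided by $\delta^{s_j}$. For $n>j$ we have $L_n\ge L_j$, so (2) gives $H_n-H_j\le\Phi_j+R^*(s_n-s_j)$. We also have

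$$\sum_{n\ge j+2}\delta^{s_n-s_{j+1}}z_n\le\sum_{t\ge1}\delta^t=\frac{\delta}{1-\delta}.$$

Using $P_n\le R^*z_n$ and summing by parts, we obtain, whenever introduction $j+1$ exists,

$$Y_j\le\delta^{z_{j+1}}\big(a\Phi_j+Mz_{j+1}-C+K\big).\tag{7}$$

Choose an integer $m\ge d-1$ with $aR^*m\ge C+1$. After $j$, the provider could make one final introduction at time $s_j+m$ and price $p^*(s_j+m)-S_j(p^*)\ge0$. All types $\theta\ge p^*$ would take it, and lower types would gain nothing. This would give $\Phi_{j+1}=0$ and $L_{j+1}=L_j$, so

$$Y_j\ge\delta^{m}(a\Phi_j+1)>0.\tag{8}$$

Thus the policy never stops. Take $Z\ge m$ such that $\delta^z(Mz+K)<\delta^m$ for all $z>Z$. Then (7) and (8) force $z_{j+1}\le Z$. If $j$ is dominant, then $\Phi_j=0$, and they force $Mz_{j+1}>C-K$.

**Step 4: part (ii).** Suppose that $\sigma_j<p^*$, and that $\theta_j<p^*$ or $q_j<0$. A small raise at $j$ does not decrease $P_j$, so it strictly increases $J$. It remains to exclude an index $n$ with $q_n<0$ and $\sigma_n\ge p^*$.

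For such an $n$, let $i$ be the largest index attaining the maximum that defines $\sigma_n$. Since $q_n<0$, we have $i<n-1$. For type $\sigma_n$, versions $i$ and $n$ are both best in menu $n$, and all versions between them are strictly worse. In particular,

$$\sigma_i\le\sigma_n<q_{i+1}=\sigma_{i+1}<\zeta.$$

Lower $x_{i+1},\ldots,x_{n-1}$ by a common amount, small enough that these versions remain strictly worse for type $\sigma_n$. Lower types still prefer $i$ to them, and higher types still prefer $n$. So choices from menu $n$ and later menus are unchanged.

In a menu $k$ with $i<k<n$, types up to $\sigma_n$ are unaffected, and higher types can only move from $i$ to a later version. Hence $L_k$ is unchanged, $\Phi_k$ and $\sigma_k$ do not increase, and $\Phi_{i+1}$ strictly decreases. It follows that $P_{i+2},\ldots,P_{n-1}$ do not fall. Neither does $P_{i+1}$, by (6), nor $P_n$, which was zero. So $J$ strictly increases, a contradiction.

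**Step 5: part (iii).** Index $0$ is dominant. If $j$ were the last dominant index, type $p^*$ would strictly prefer version $j$ to every later version. Then $x_n-x_j>p^*(s_n-s_j)$ for all $n>j$, and $p^*<q_{j+1}<\zeta$. Lowering after $j$ would increase $J$.

**Step 6: $U$ and $\tilde U$.** At a maximizer of $\tilde U$, part (ii) and (5) give $q_j\ge0$ and $\max\{\sigma_{j-1},\theta_j\}\ge p^*$ for all $j$. Hence $U=\tilde U$ there.

Now take any policy $\pi$. Write $\mu_j:=\max\{\sigma_{j-1},\theta_j\}$ and $I:=\{j\ge2:\mu_j<p^*\}$. If $I$ is empty, then $U(\pi)\le\tilde U(\pi)$.

Otherwise, raise at each $j\in I$, in increasing order, until $\theta_j=p^*$. This is permitted because $\sigma_{j-1}\le p^*$ and $q_j<p^*$ throughout, so that $\sigma_j<p^*$. Call the result $\pi'$. No $H_n$ has fallen, and $P_n$ is unchanged for $n\notin I$. For $j\in I$, the original upgrade term satisfies

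$$z_jq_j\bar F(\mu_j)\le z_jR(\mu_j)-c\bar F(\mu_j)<z_jR^*-c\bar F(p^*),$$

and the right side is at most the new $P_j$. So $U(\pi)<\tilde U(\pi')$. Therefore $U$ and $\tilde U$ have the same maximum and the same maximizers. ∎

## B Proof of Lemma 2

We have $D_\alpha(\theta)=0$ for $\theta\ge r$, which gives $0\le G\le\Gamma$.

Use primes for quantities computed under $\pi$ alone. In the splice, a type $\theta\ge p^*$ treats version $j$ as her outside option and otherwise chooses as under $\pi$. Hence $\Phi_{j+n}=\Phi'_n$ and $\max\{p^*,\sigma_{j+n}\}=\max\{p^*,\sigma'_n\}$ for $n\ge0$. It follows that $P_{j+n}=P'_n$ for $n\ge1$. For every type,

$$S_{j+n}=\max\{S_j,\;S_j-D_\alpha+S'_n\}=S_j+S'_n-\min\{D_\alpha,S'_n\}.$$

By (2),

$$H_{j+n}-H_j=H'_n+\int\min\{D_\alpha,S'_n\}\,d\nu.$$

Multiply by $a\delta^{s_j}(\delta^{s'_n}-\delta^{s'_{n+1}})$ and sum over $n$. Adding the upgrade and cost terms gives the identity. ∎

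## C Proof of Lemma 3

Write $\alpha_j$ and $\tau_j$ for the head and tail of $\pi^*$ at a dominant index $j$, with $j\ge1$ in the case of $\tilde U$. By Lemma 2 and optimality,

$$W(\tau_j)+G(\alpha_j,\tau_j)\ge W(\pi)+G(\alpha_j,\pi)\ge W(\pi)\qquad\text{for all }\pi\in\Pi.\tag{9}$$

We first find dominant indices $j_k\to\infty$ with $G(\alpha_{j_k},\tau_{j_k})\to0$.

Let $r_0:=\liminf_j\sigma_j$, which is at most $p^*$ by Lemma 1(iii). A type $\theta<r_0$ ever chooses only finitely many versions, so $\theta s_j-x_j$ is bounded above. Hence $\liminf_jx_j/s_j\ge r_0$, and

$$\limsup_jS_j(r)/s_j\le r-r_0\qquad\text{for }r\ge r_0.\tag{10}$$

Fix $\eta>0$ and an integer $N\ge1$. Choose $r\in[r_0,p^*]$ such that $r-r_0<\eta/N$ and infinitely many indices are $r$-dominant. If $r_0<p^*$, any $r$ slightly above $r_0$ will do. Otherwise take $r=p^*$ and use Lemma 1(iii).

If $j$ is $r$-dominant, a type $r$ arriving in period $s_j+N$ has surplus $S_j(r)+S(\tau_j,N,r)$. Suppose that $S(\tau_j,N,r)>\eta$ for all large $r$-dominant $j$. The version $j'$ chosen by that customer is then $r$-dominant, with $s_j<s_{j'}\le s_j+N$ and $S_{j'}(r)>S_j(r)+\eta$. Iterating gives $\limsup_jS_j(r)/s_j\ge\eta/N$, which contradicts (10).

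So there are arbitrarily large $r$-dominant $j$ with $S(\tau_j,N,r)\le\eta$. Surplus is non-decreasing in time and type, and is at most $\theta t$. For these $j$,

$$G(\alpha_j,\tau_j)\le\Gamma(r,\tau_j)\le a\eta+a(1-\delta)p^*\sum_{t>N}t\delta^t.$$

Letting $\eta\to0$ and $N\to\infty$ produces the indices $j_k$.

By (9), $W(\tau_{j_k})\to V$. By the compactness and continuity in Step 1 of Appendix A, a subsequence of the tails converges to a maximizer of $W$. This proves (i).

For $\theta<\rho(\pi^*)$, we have $D_{\alpha_j}(\theta)\ge x_j-\theta s_j\ge(\rho(\pi^*)-\theta)s_j\to\infty$. Fatou's lemma gives $\liminf_kG(\alpha_{j_k},\pi)\ge\Gamma(\rho(\pi^*),\pi)$. Taking limits in (9) proves (ii). ∎

## D Proof of Theorem 1

Let $\pi$ and $\pi'$ maximize $W$ at launch costs $C$ and $C'$, taken from a bounded range with interval bound $Z$. We indicate the launch cost by a subscript. Fix $\varepsilon\in(0,p^*)$. We show that

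$$\rho(\pi')\ge\rho(\pi)-2\varepsilon\tag{11}$$

whenever $|C-C'|$ is below a positive bound that does not depend on $\pi$ or $\pi'$. By symmetry, this proves uniqueness (take $C=C'$) and continuity.

Put $r:=\rho(\pi)-\varepsilon$. We may assume $r>0$, since otherwise (11) is trivial. Let $0\le j<j'$ be $r$-dominant indices of $\pi'$, let $\Delta$ be the time between them, and let $\tau$ be the tail of $\pi'$ after $j$. By (9) and Lemma 2,

$$W_{C'}(\tau)+\Gamma(r,\tau)\ge V_{C'}.$$

By Lemma 3(ii), applied to the maximizer $\pi$,

$$W_C(\tau)+\Gamma(r+\varepsilon,\tau)\le V_C.$$

Changing the launch cost changes $W$, and hence $V$, by at most $|C-C'|/(1-\delta)$. Subtracting therefore gives

$$\Gamma(r+\varepsilon,\tau)-\Gamma(r,\tau)\le\frac{2|C-C'|}{1-\delta}.\tag{12}$$

Since $j'$ is $r$-dominant, $\tau$ has a version of quality $\Delta$ with price at most $r\Delta$. Thus $S(\tau,t,\theta)\ge\theta-r$ for $t\ge\Delta$ and $\theta\ge r$. The left side of (12) is therefore at least $a\delta^\Delta B$, where

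$$B:=\min_{0\le u\le p^*-\varepsilon}\int_u^{u+\varepsilon}(\theta-u)\,d\nu(\theta).$$

We have $B>0$ because $\nu$ has full support and no atoms. Consequently, if

$$|C-C'|\le\tfrac12\,a(1-\delta)B\,\delta^{p^*Z/\varepsilon},$$

then any two $r$-dominant indices of $\pi'$, including index $0$, are at least $p^*Z/\varepsilon$ periods apart.

Under $\pi'$, the surplus of type $r$ increases only at $r$-dominant indices $j$, and by at most $z_j(r-q_j)\le p^*Z$ at each. Hence $rs_n-x_n\le S_n(r)\le\varepsilon s_n$ for every $n$. This gives $\rho(\pi')\ge r-\varepsilon$, which is (11). ∎

## E Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Lemma 1 gives existence, infinitely many introductions and bounded intervals. We next show that $\rho^*$ is not constant on any half-line.

Take a maximizer of $W$ with $C>K$. The surplus of type $p^*$ increases only at indices with $\sigma_j<p^*$. By Lemma 1(ii), each increase is at most $z_j(p^*-q_j)\le c$. By Lemma 1(i), dominant indices, including index $0$, are more than $(C-K)/M$ periods apart. So $S_n(p^*)\le cMs_n/(C-K)$ for all $n$, and

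$$p^*-\frac{cM}{C-K}\le\rho^*(C)\le p^*.\tag{13}$$

Now take $C$ so large that $p^*+cM/(C-K)<\zeta$, and suppose that $\rho^*(C)=p^*$. Then $x_n\ge p^*s_n$ for all $n$, so we may lower after index $0$, as in Appendix A. If $q_1>p^*$, this strictly increases $W$.

If instead $q_1=p^*$, then $\theta_1=p^*+c/z_1\in(p^*,\zeta)$. By (6), lowering increases $P_1$ at the rate

$$\bar F(\theta_1)\big(p^*h(\theta_1)-1\big),$$

which is positive by (3). The total loss is $o(\epsilon)$, so $W$ again strictly increases.

Hence $\rho^*(C)<p^*$ for all large $C$, while $\rho^*(C)\to p^*$ by (13). By Theorem 1, the image of every half-line $[C_0,\infty)$ under $\rho^*$ is an interval of positive length.

Suppose one schedule is used by maximizers of $W$ at both $C$ and $C'$. On policies with this schedule, $W_C-W_{C'}$ is constant. So the maximizer at $C$ is also a maximizer at $C'$, and $\rho^*(C)=\rho^*(C')$. There are countably many cyclic schedules, so the set

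$$Q:=\{\rho^*(C):\text{some maximizer of }W_C\text{ is cyclic}\}$$

is countable. Let $\mathcal C:=\{C>0:\rho^*(C)\notin Q\}$. This set has continuum many points in every half-line. For $C\in\mathcal C$, no maximizer of $W$ is cyclic. By Observation 1, no optimal policy is eventually cyclic. ∎

*Proof of Corollary 1.* Suppose not. Observation 1 gives costs $C_k\to C$ at which $W$ has cyclic maximizers with cycle length at most $n$. Their intervals are uniformly bounded, so a subsequence shares one schedule. Any limit point of that subsequence is a cyclic maximizer of $W_C$. This contradicts $C\in\mathcal C$. ∎

## F Proof of Proposition 1

Fix a schedule. By (2), $H_j\le R^*s_j$, with equality at Myerson prices. For $j\ge2$ we have $c/z_j\le c/(d-1)$, so $h(p^*+c/z_j)=1/p^*$. By (6), $q=p^*$ maximizes $q\bar F(q+c/z_j)$. Myerson prices therefore also maximize every upgrade term in (1), and are optimal for every schedule.

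Proposition 1 of KKZ states that, under Assumption 1, among policies with prices $x_j=ps_j$ for a fixed $p>0$, some best policy is periodic after its first introduction. Applying it with $p=p^*$ completes the proof. ∎

## G Details of Example 1

Here $a=3$ and $b=1$. Suppose that a maximizer of $W$ has all intervals equal to $T$. Put

$$\gamma:=\frac1{4T},\qquad u(q):=q(1-q-\gamma),\qquad p:=\frac12-\frac1{32T},$$

so that $3R'(p)+u'(p)=0$.

By Lemma 1(ii), $dA_j$ is a measure on $[0,1]$ with mass $s_j$ and first moment $x_j$. Integration by parts gives $H_j=\int R\,dA_j$. Since $R$ is concave on $[0,1]$,

$$H_j\le s_jR(p)+R'(p)(x_j-ps_j).$$

The tangent to $u$ at $p$ equals $p^2$ at $0$ and $(1-p)^2-\gamma\ge0$ at $1$. It therefore dominates $u^+$ on $[0,1]$, and

$$P_j\le T\big[u(p)+u'(p)(q_j-p)\big].$$

When we substitute these bounds into $W$, the terms in $q_j-p$ cancel. This leaves

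$$V\le w(T):=\frac1{2^T-1}\left(\frac{(16T-1)^2}{256T}-C\right).$$

For each $T$, the periodic policy with prices $x_j=ps_j$ attains $w(T)$. At $C=389/1024$ we have $w(1)=w(2)=511/1024$, while $w(T)<3/7$ for $T\ge3$. So $V=511/1024$, and the linear policies with $T=1$ and $T=2$ are both maximizers. Their entry thresholds are $15/32$ and $31/64$, which contradicts Theorem 1. Hence no maximizer of $W$ is periodic, and Observation 1 gives the claim. ∎

## H Proof of Theorem 3

Here $p^*=1/2$ and $R^*=1/4$. The quantities $g_j$ and $\Phi_j$ are continuous, and homogeneous of degree one, in the times, the prices and $c$. We first solve a one-step problem in units where $c=1$.

**Step 1: one introduction after Myerson prices.** Suppose that versions $i<j$ have times $i\kappa$ and prices $i\kappa/2$, and let $\ell:=(j-1)\kappa$. Let version $j$ have a real interval $z\in(0,2]$ and $q_j=q\in[0,1]$. Put $y:=z(1/2-q)$.

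If $y<0$, then $P_j=0$ and $g_j=a(z/4-y^2/z)$. If $y\ge0$, all buyers take the new version, and

$$g_j=\frac{az}4-\frac{ay^2}{\ell+z}+\frac bz\left[\frac{(z-1)^2}4-\Big(y-\frac12\Big)^2\right]^+.$$

For $z\le1$ the last term vanishes, so the maximum over $q$ is $az/4$. For $1\le z\le2$, the quadratic obtained by dropping the positive part peaks at a feasible $y\in(0,1/2)$. The maximum over $q$ is then $az/4+E_j(z)^+$, where

$$E_j(z):=\frac{b(z-1)^2}{4z}-\frac{ab}{4\big(az+b(\ell+z)\big)}.$$

The function $E_j$ is strictly increasing on $[1,2]$, with $E_j(1)<0$ and

$$E_j(\kappa)=\frac b{4\kappa}\left[(\kappa-1)^2-\frac a{a+jb}\right].$$

By (4), this is negative for $j\le n$ and positive for $j=n+1$. Let $\kappa'\in(1,\kappa)$ be the unique solution of $a\kappa'/4+E_{n+1}(\kappa')=a\kappa/4$. Then $E_{n+1}(\kappa')>0$, so at $z=\kappa'$ the maximizing $q$ is unique and has $P_{n+1}>0$. Call it $q'$.

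Set $(z_j^*,q_j^*):=(\kappa,1/2)$ for $j\le n$, and $(z^*_{n+1},q^*_{n+1}):=(\kappa',q')$. For each $j\le n+1$ we have shown two facts.

- (a) The only pair with $z\le z_j^*$ and $g_j\ge a\kappa/4$ is $(z_j^*,q_j^*)$.
- (b) For $z$ slightly above $z_j^*$, some $q$ gives $g_j>a\kappa/4$.

**Step 2: the first $n+1$ introductions of the stationary problem.** Take any sequence of instances with $c\to\infty$ and $C/c\to a\kappa/4$, and any maximizers of $W$. We prove by induction that $(z_j/c,q_j)\to(z_j^*,q_j^*)$ for $j\le n+1$. Assume this for all smaller indices. The scaled history then converges to the one in Step 1, and $\Phi_{j-1}=o(c)$.

Fix a small $\eta>0$. By (b), for large $c$ a final introduction after $\lceil(z_j^*+\eta)c\rceil$ periods can achieve $g_j-C\ge1$. Together with (7), this gives

$$\delta^{\lceil(z_j^*+\eta)c\rceil}\le Y_{j-1}\le\delta^{z_j}\big(Mz_j+o(c)\big).$$

Since $\eta$ is arbitrary, $\limsup z_j/c\le z_j^*\le\kappa$.

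Because $A_j\ge A_{j-1}$, we have $\Phi_j\le\Phi_{j-1}+z_j/4$. Hence $a\Phi_j\le C+o(c)$, and (7) gives

$$Y_j\le(a\Phi_j-C)^++\sup_{z\ge1}\delta^z(Mz+K)=o(c).$$

By (8), $Y_{j-1}=\delta^{z_j}(g_j-C+Y_j)$ is positive, so $g_j\ge C-o(c)$. As $g_j\le a\Phi_{j-1}+Mz_j$, the ratio $z_j/c$ stays away from zero. Lemma 1(ii) gives $q_j\in[0,1]$. Every limit point of $(z_j/c,q_j)$ therefore satisfies the conditions in (a), which completes the induction.

**Step 3: recurrence.** The sequence in Step 2 was arbitrary. So for $c$ large enough and $4C/(ac)$ close enough to $\kappa$, every maximizer of $W$ satisfies

$$|z_j/c-z_j^*|<\varepsilon\ \ (j\le n+1),\qquad\theta_j>1\ \ (j\le n),\qquad P_{n+1}>0.$$

The middle inequality holds because $\theta_j\to1/2+1/\kappa>1$.

Fix such an instance and an optimal policy. By Lemmas 1 and 3(i), infinitely many of its tails after dominant indices satisfy the same strict inequalities. By the proof of Lemma 2, the quantities $z$, $\theta$ and $P$ of such a tail equal those of the corresponding introductions in the policy itself. No existing customer switches when $\theta_j>1$, and a positive mass switches when $P_j>0$. Each of these tails therefore begins with a run of the required form. ∎
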